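# Thompson Sampling without a Parametric Model: Universal Learning in Discounted Borel Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether residual regret can be driven to zero in a discounted Markov decision process (MDP) with Borel state space when no parametrization is available. We construct one prior under which exact Thompson sampling (TS), resampling in every period, has vanishing expected residual regret and achieves complete learning in *every* MDP whose densities are bounded above, bounded away from zero, and continuous in the control. The dependence on the state need only be measurable, and no identifiability condition is imposed. We then dispense with densities and with conditions on the chain structure: one sampling-based policy has vanishing expected residual regret whenever the laws of its states are setwise tight. Finally, we examine the weaker condition that characterizes learnability in contextual bandits. Under it, the average residual regret can be made smaller than any prescribed $\varepsilon>0$, but no single policy makes it vanish. In contrast with contextual bandits, no policy for discounted MDPs learns whenever learning is possible.

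## 1 Introduction

A decision-maker (DM) controls a discounted infinite-horizon MDP along a single trajectory, without knowing the law $\theta$ of its rewards and transitions. Early mistakes may be irreversible, so performance in period $n$ is measured from the state actually reached. The shortfall from the optimal value at that state is called *residual regret* by Adelman, Keceli and Olivares-Nadal (2024). They observe that its expectation vanishes exactly when the policy is asymptotically discount optimal (ADO) in the sense of Schäl (1987). They also prove that it decays exponentially under TS on Borel spaces, provided that $\theta$ lies in a known finite set, densities are bounded away from zero, and every state-control pair distinguishes the parameters.

In this paper, we ask whether the DM needs a parameter space at all. In regression, Stone (1977) showed that one estimator can be consistent for all regression functions, however irregular. We prove results of this kind for residual regret, including one for TS itself.

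Existing guarantees that hold at each individual model restrict the model class. TS has been analyzed for finite parameter sets (Kim 2017, Gimelfarb and Kim 2023) and for continuous parameters (Banjević and Kim 2019). Leike et al. (2016) treat countable classes containing the truth, holding each sample for an effective horizon. Other policies cover countable classes almost surely (Cohen et al. 2019), or classes that are compact in total variation (Sunehag and Hutter 2012). Recent bounds for arbitrary priors (Goo and Hong 2026) and Gaussian process priors (Flynn et al. 2026) are episodic and average over the prior. In adaptive control, ADO is derived from a consistent estimator (Hernández-Lerma 1989), or from a known system equation with observed noise (Gordienko and Minjárez-Sosa 1998). Convergence results for Q-learning on general state spaces use data from an ergodic behavior policy (Kara et al. 2023, Wang 2026).

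The closest work without any regularity in the state is the theory of universal learning of Hanneke (2021). Within it, Blanchard, Hanneke and Jaillet (2023a) give a contextual bandit rule that is consistent for all measurable rewards, under every context process for which some rule is. Their contexts do not depend on the controls, and their guarantees concern time averages. We know of no earlier result that gives ADO over all merely measurable controlled kernels in the classes considered here.

### 1.1 Contributions

**We construct a universal prior for TS (Theorem 1).** The prior has countable support and depends only on the spaces and their reference measures. Under it, TS is ADO for every model with a bounded log-density that is continuous in the control. Its posterior also converges to the true model almost surely (a.s.), including at suboptimal controls. Relative to Adelman et al. (2024), we retain positivity, add an upper bound on the density, and remove both the parametrization and the identifiability condition. We obtain no rate.

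**We give one policy that is ADO under general chain structure (Theorem 2).** In every model, its average residual regret is bounded by a constant times the fraction of time that the state spends escaping along a shrinking sequence of sets. If no probability escapes, its expected residual regret converges to zero. Absorbing regions, periodicity, singular kernels and unbounded state spaces are allowed.

**We show that approximate and exact universal learning differ (Theorems 3 and 4).** Under the condition that governs contextual bandits, universal $\varepsilon$-optimal policies exist for each $\varepsilon>0$, but not for $\varepsilon=0$. The theorem of Blanchard et al. (2023a) therefore has no counterpart for MDPs.

### 1.2 Structure of the paper

Sections 2 and 3 present the model and the regret metrics. Section 4 constructs the prior, and Section 5 analyzes TS under it. Section 6 treats general chain structure, and Section 7 studies the limits of universal learning. The appendix verifies the tightness condition in examples.

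## 2 Model Setup

Table 1 lists the notation shared by all sections.

| Notation | Meaning |
|---|---|
| $\mathcal X,\ \mathcal U$ | Borel state and control spaces |
| $\beta,\ \Lambda$ | Discount factor in $[0,1)$, and $\Lambda=1/(1-\beta)$ |
| $X_t,U_t,R_t,H_t$ | State, control, reward and history in period $t$ |
| $P^\theta,\ Q^\theta$ | Law of the reward and next state, and its state marginal |
| $\nu^\theta,\ g^\theta$ | Optimal value function and suboptimality gap |
| $\mathsf R(n),\ \mathcal R(n)$ | Residual regret and its expectation |

*Table 1: Main notation.*

### 2.1 Markov Decision Process for Known $\theta$

Rewards lie in $[0,1]$, and every control is admissible in every state. A *model* $\theta$ is any Borel stochastic kernel $P^\theta(dr,dy\mid x,u)$ on $[0,1]\times\mathcal X$. Its Bellman equation is

$$\nu^\theta(x)=\sup_{u\in\mathcal U}\int\big(r+\beta\nu^\theta(y)\big)P^\theta(dr,dy\mid x,u).\tag{1}$$

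The following assumption on the true model is in force throughout.

**Assumption 1.** Equation (1) has a bounded Borel solution. The supremum is unchanged when restricted to a countable set $\mathcal U_0\subseteq\mathcal U$ that is fixed in advance.

This holds for all models if $\mathcal U$ is countable. It also holds, with $\mathcal U_0$ dense, if $P^\theta(\cdot\mid x,u)$ is setwise continuous in $u$ for each $x$. In both cases the right side of (1) defines a contraction on bounded Borel functions.

We have $0\le\nu^\theta\le\Lambda$. The *gap* of a control is the negative of its temporal-difference error,

$$g^\theta(x,u)=\nu^\theta(x)-\int\big(r+\beta\nu^\theta(y)\big)P^\theta(dr,dy\mid x,u)\in[0,\Lambda].$$

We write $g_t=g^\theta(X_t,U_t)$.

### 2.2 Adaptive Learning with Sampling

The DM knows $\mathcal X$, $\mathcal U$ and $\beta$, and commits to a randomized, history-dependent policy before $\theta$ is chosen. As in Adelman et al. (2024), the history $H_t$ records the earlier states, controls, rewards and internal samples, together with $X_t$. Probabilities refer to a fixed true model, policy and initial state $x_0$. They are not averaged over a prior.

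## 3 Metrics of Regret

**Definition.** The *residual regret* and the *expected residual regret* in period $n$ are

$$\mathsf R(n)=\nu^\theta(X_n)-\mathbb E\Big[\sum_{j\ge0}\beta^jR_{n+j}\,\Big|\,H_n\Big],\qquad \mathcal R(n)=\mathbb E\,\mathsf R(n).$$

A policy is ADO if $\mathcal R(n)\to0$ for every $x_0$.

The sum $\sum_{t<n}\mathsf R(t)$ is the regret studied for finite MDPs by He et al. (2021). We also use the geometric pseudo-episodes of Xu et al. (2022). A *block* is a stretch of periods that ends after each period with probability $1-\beta$, according to independent coins. Its *loss* is $Y=\sum(1-R_t)$, summed over the block.

**Lemma 1.** The following hold for every policy.

(a) $\mathsf R(n)=\sum_{j\ge0}\beta^j\,\mathbb E[g_{n+j}\mid H_n]$. In particular, $\mathbb E g_n\to0$ implies $\mathcal R(n)\to0$.

(b) $n^{-1}\sum_{t<n}(\mathsf R(t)-\Lambda g_t)\to0$, a.s. and in mean.

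(c) Given the past at the start of a block in state $x$, the expected sum of the gaps in the block equals $\mathbb EY-(\Lambda-\nu^\theta(x))$.

*Proof of Lemma 1.* We have $g_t=\mathbb E[\nu^\theta(X_t)-R_t-\beta\nu^\theta(X_{t+1})\mid H_t,U_t]$, and (a) follows by telescoping. By (a), the variables $g_t+\beta\mathsf R(t+1)-\mathsf R(t)$ are bounded martingale differences. Their averages vanish, which gives (b). A block has more than $j$ periods with probability $\beta^j$, so the same telescoping gives (c). ∎

## 4 Thompson Sampling

In Sections 4 and 5, we fix the following reference structure.

- A probability measure $\eta$ on $\mathcal X$, and nested finite partitions $\mathcal A_k$ into cells of positive $\eta$-measure that generate the Borel sets up to null sets. Such partitions always exist: go through a generating sequence of sets, splitting a cell only when both pieces have positive measure.
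- A compact metric $\mathcal U$ with a probability measure $\xi$, and nested finite partitions $\mathcal B_k$ into cells of positive $\xi$-measure whose largest diameter tends to zero. Finite sets and cubes are examples.

Put $m=\mathrm{Leb}\otimes\eta$ on $[0,1]\times\mathcal X$ and $\omega=\eta\otimes\xi$ on $\mathcal X\times\mathcal U$.

**Assumption 2.** $P^\theta$ has a Borel density $\rho^\theta(r,y\mid x,u)$ with respect to $m$, and $1/L\le\rho^\theta\le L$ for some $L\ge1$. For each $x$, the map $u\mapsto\rho^\theta(\cdot\mid x,u)$ is continuous in $L^1(m)$.

The DM does not know $L$. When $\mathcal U$ is finite, the continuity requirement is empty.

The classical argument for posterior consistency (Schwartz 1965) meets two obstacles here. First, a policy that learns must use unattractive controls with vanishing frequency. The approximation error of a measurable model can decay more slowly still, and swamp the evidence about those controls. Second, a coarse histogram is biased when fitted to data gathered by a finer policy.

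We therefore use a mixture of histogram priors, as in Diaconis and Freedman (1993), with one change. Each resolution declares a tiny set of rewards impossible, and so is eventually refuted. The resolution in use then increases on a schedule that does not depend on fit. Freedman (1965) used zero probabilities to make posteriors inconsistent; here they serve the opposite purpose.

### 4.1 The Prior

For $k\ge1$, let $\mathcal W_k$ consist of the *input cells* $a\times b$ with $a\in\mathcal A_k$ and $b\in\mathcal B_k$. Let $\mathcal C_k$ consist of the *outcome cells* $I\times a$, where $I$ is a dyadic interval of length $2^{-k}$ and $a\in\mathcal A_k$.

Put $J_k=(k+1)|\mathcal C_k|$. A *row* is a probability vector on $\mathcal C_k$ whose entries are positive multiples of $1/J_k$. Let $\mathcal D_k$ be the finite set of rows, and put $\kappa_k=1/(J_k|\mathcal D_k|)$.

For a number $z_k$ chosen below, the *hole* $Z_k\subset[0,1]$ consists of the first fraction $z_k$ of each dyadic interval of length $2^{-k}$. A model $\gamma$ of *level* $k$ assigns a row $p_w$ to each $w\in\mathcal W_k$, and has density

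$$\rho^\gamma(r,y\mid x,u)=\frac{p_w(c)}{(1-z_k)\,m(c)}\,\mathbf 1\{r\notin Z_k\},\qquad (x,u)\in w,\ (r,y)\in c.$$

We choose the constants in three steps.

**Step 1.** Choose integers $M_k\ge k$ such that

$$|\mathcal W_k||\mathcal D_k|e^{-M_k/k}\le2^{-k},\qquad 2|\mathcal W_k||\mathcal C_k|\sum_{N\ge M_k}e^{-N/(2k^2|\mathcal C_k|^2)}\le2^{-k}.\tag{2}$$

**Step 2.** Put $\omega_k=\min_{w\in\mathcal W_k}\omega(w)$, $\delta_k=2^{-k}/|\mathcal W_{k+1}|$ and $T_0=0$. Recursively, choose an integer $V_k$ and then an integer $S_k>T_{k-1}$ such that

$$\mathbb P\Big(\mathrm{Bin}\big(V_k,\tfrac{\omega_{k+1}}{4k^4}\big)<M_{k+1}\Big)\le\delta_k,\qquad \mathbb P\Big(\mathrm{Bin}\big(S_k-T_{k-1},\tfrac{\omega_k}{2k^2}\kappa_k^{T_{k-1}+V_k+1}\big)<V_k\Big)\le\delta_k.\tag{3}$$

Set $z_k=2^{-k}/S_k$ and $T_k=k/z_k$.

**Step 3.** Choose $G_k\ge1$ so that all level-$k$ densities lie in $[1/G_k,G_k]$ off the hole, and $\xi(b)\ge1/G_k$ for all $b\in\mathcal B_k$. Put $\alpha_1=1$. Recursively, choose $\alpha_j>0$ so small that

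$$\frac{\alpha_j}{\alpha_k}\,G_j\,(G_jG_k)^{T_k}\le2^{-j}\kappa_k^{T_k+1}\qquad\text{for all }k<j.\tag{4}$$

The prior $\pi_0$ selects level $k$ with probability proportional to $\alpha_k$. It then draws the rows independently and uniformly from $\mathcal D_k$.

### 4.2 Posterior Update and Decision Rule

The posterior is given by Bayes' formula,

$$\pi_t(\gamma)\propto\pi_0(\gamma)\prod_{s<t}\rho^\gamma(R_s,X_{s+1}\mid X_s,U_s).$$

In every period, TS draws $\Theta_t\sim\pi_t$ and applies a control that is optimal for $\Theta_t$ at $X_t$. A level-$k$ model reduces to a finite MDP on the cells. Its optimal controls at $X_t$ thus form a union of cells of $\mathcal B_k$. Ties are broken by drawing $U_t$ from $\xi$ conditioned on this union.

Level $k$ is refuted at time $\sigma_k=\min\{t\ge1:R_{t-1}\in Z_k\}$. Let $K_t=\min\{k:\sigma_k>t\}$ be the lowest surviving level. We call period $t$ *regular* if $1\le t\le T_{K_t}$.

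Let $\mathcal F_t$ be generated by the history up to and including $R_{t-1}$, but excluding $X_t$. Both $K_t$ and the regularity of $t$ are $\mathcal F_t$-measurable. Write $W_t=(X_t,U_t)$ and $N_t(w)=\#\{s<t:W_s\in w\}$. Lemmas 2–6 assume that $\theta$ satisfies Assumption 2.

**Lemma 2 (Schedule).** Almost surely, every $\sigma_k$ is finite and $S_k<\sigma_k\le T_k$ for all large $k$. Consequently the posterior is always defined, $K_t\uparrow\infty$, and only finitely many periods are irregular.

*Proof of Lemma 2.* Under any policy, the conditional probability that $R_t\in Z_k$ lies in $[z_k/L,Lz_k]$. Hence $\sigma_k<\infty$ a.s., and

$$\mathbb P(\sigma_k\le S_k)\le L2^{-k},\qquad\mathbb P(\sigma_k>T_k)\le e^{-k/L}.$$

The Borel–Cantelli lemma gives the first claim. Some level therefore survives at each time, so the normalizing constant of $\pi_t$ is positive. It is finite by (4). Finally, $K_t\to\infty$ because each $\sigma_k$ is finite, and so $t<\sigma_{K_t}\le T_{K_t}$ for large $t$. ∎

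The next lemma shows that TS explores on its own, and samples almost uniformly within each cell.

**Lemma 3 (Design).** Suppose that $t$ is regular and $K_t=k$. There is a function $\bar s_t$, constant on each $w\in\mathcal W_k$ and at least $\kappa_k^{N_t(w)+1}$ there, such that the $\omega$-density of $W_t$ given $\mathcal F_t$ lies between $\bar s_t/(2L^2)$ and $2L^2\bar s_t$. Moreover, level $k$ has posterior probability at least $1-2^{-k}$.

*Proof of Lemma 3.* Given $\mathcal F_t$, let $\bar s_t(x,u)$ be the $\xi$-density of $U_t$ at $u$, conditional on $X_t=x$ and on $\Theta_t$ having level $k$. Within level $k$, the posterior depends on $X_t$ only through its cell. Thus $\bar s_t$ is constant on input cells.

Within level $k$, the rows are independent under the posterior. All their entries lie in $[1/J_k,1]$. Each possible value of the row at $w=a\times b$ therefore has probability at least

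$$|\mathcal D_k|^{-1}J_k^{-N_t(w)}\ge\kappa_k^{N_t(w)+1}.$$

Fix the other rows. Consider the finite MDP in which the row at $w$ may also be chosen freely from $\mathcal D_k$, and let $v$ be its value function. Let $p^*\in\mathcal D_k$ maximize the expectation of $r+\beta v(y)$. With $p^*$ placed at $w$, the model has value function $v$. The controls in $b$ are then optimal on $a$, since all competing rows also belong to $\mathcal D_k$. The tie-breaking density is at least one on optimal controls, which proves the lower bound on $\bar s_t$.

Levels below $k$ have posterior probability zero. A level $j>k$ has posterior probability at most $(\alpha_j/\alpha_k)(G_jG_k)^t$, and its control density is at most $G_j$. Since $t\le T_k$, (4) shows that these levels have total probability at most $2^{-k}$. It also shows that they add at most $\kappa_k^{T_k+1}\le\bar s_t$ to the control density.

The control density therefore lies in $[\bar s_t/2,2\bar s_t]$. Finally, the $\eta$-density of $X_t$ given $\mathcal F_t$ lies in $[L^{-2},L^2]$. ∎

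## 5 Complete Learning and Residual Regret of Thompson Sampling

We first show that each level collects the data that its successor needs.

**Lemma 4 (Counts).** Almost surely, for all large $t$, every cell of $\mathcal W_{K_t}$ has been visited in at least $M_{K_t}$ regular periods before $t$.

*Proof of Lemma 4.* Let $k\ge L$, and let $E_k$ be the event that $K_t=k$ throughout the window $T_{k-1}<t\le S_k$. On $E_k$, all periods in the window are regular. Fix $w'\in\mathcal W_{k+1}$, contained in $w\in\mathcal W_k$. While $K_t=k$ in the window, Lemma 3 gives two bounds.

- Until $w$ has been visited $V_k$ times in the window, $N_t(w)\le T_{k-1}+V_k$. Each period then visits $w$ with conditional probability at least $\omega_k\kappa_k^{T_{k-1}+V_k+1}/(2k^2)$.
- Each visit to $w$ falls in $w'$ with conditional probability at least $\omega_{k+1}/(4k^4)$.

Compare each sequence of trials with independent trials, and apply (3). The probability that $E_k$ occurs and $w'$ receives fewer than $M_{k+1}$ visits in the window is at most $2\delta_k$. The sum over $w'$ is $2^{1-k}$.

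By Lemma 2, $E_k$ occurs for all large $k$. By Borel–Cantelli, for all large $k$, every cell of $\mathcal W_{k+1}$ has $M_{k+1}$ regular visits by time $S_k$. It remains to note that, for large $k$, $K_t=k+1$ implies $t\ge\sigma_k>S_k$. ∎

We measure the distance from a model $\gamma$ to the truth by

$$\Delta_\gamma(x)=\sup_u\big\|\rho^\gamma(\cdot\mid x,u)-\rho^\theta(\cdot\mid x,u)\big\|_{L^1(m)},\qquad d(\gamma,\theta)=\int\Delta_\gamma\,d\eta\le2.$$

Let $\bar\theta_k$ be the model whose density is the average of $\rho^\theta$, under $\omega\otimes m$, over each product of a level-$k$ input cell and outcome cell. Write $\Delta_k=\Delta_{\bar\theta_k}$. Let $\bar\Delta_k(x)$ be the $\eta$-average of $\Delta_k$ over the cell of $\mathcal A_k$ containing $x$. Define

$$\psi_k=3k^{-1/2}+\Delta_k+4L^4\bar\Delta_k,\qquad\varepsilon_k=\int\psi_k\,d\eta,\qquad\Gamma_k=\{\gamma:\Delta_\gamma\le\psi_k\text{ on }\mathcal X\}.$$

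These objects are deterministic, and the functions $\psi_k$ are uniformly bounded.

**Lemma 5 (Approximation).** $\varepsilon_k\to0$.

*Proof of Lemma 5.* It suffices to show that $\int\Delta_k\,d\eta\to0$. The map $x\mapsto\rho^\theta(\cdot\mid x,\cdot)$ is bounded and measurable, with values in the separable Banach space $C(\mathcal U;L^1(m))$. Consider the norm $\int\sup_u\|\cdot\|_{L^1(m)}\,d\eta$. In this norm, the map is a limit of finite sums of terms $\mathbf 1_a(x)\varphi(u)\mathbf 1_c(r,y)$, where $a$ and $c$ are cells and $\varphi$ is continuous.

Averaging over level-$k$ cells does not increase the norm. It converges to the identity on each such term, because the partitions are nested and $\varphi$ is uniformly continuous. It therefore converges to the identity on $\rho^\theta$. ∎

**Lemma 6 (Concentration).** $\pi_t(\Gamma_{K_t})\to1$ a.s.

*Proof of Lemma 6.* Fix $k$. Let $\mathcal G_t$ be generated by $\mathcal F_t$ and the cell of $\mathcal W_k$ containing $W_t$. Let $c_t\in\mathcal C_k$ be the cell containing $(R_t,X_{t+1})$. Then $(\mathcal G_t)$ is a filtration, and $c_t$ is $\mathcal G_{t+1}$-measurable.

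Fix $w=a\times b\in\mathcal W_k$ and $x\in a$. Let $\bar p_w$ be the vector of outcome-cell probabilities of $\bar\theta_k$ at $w$. Consider the successive regular periods with $K_t\le k$ and $W_t\in w$. These are stopping times of $(\mathcal G_t)$.

At each such time, $\bar s_t$ is constant on $w$, because the partitions are nested. By Lemma 3, the density of $W_t$ given $\mathcal G_t$ is at most $4L^4/\omega(w)$. The conditional law of $c_t$ is therefore within $4L^4\bar\Delta_k(x)$ of $\bar p_w$ in $\ell^1$.

Apply Azuma's inequality to the indicator of each outcome cell along these stopping times. By (2), the following holds with probability at least $1-2^{-k}$. For all $w$ and all $N\ge M_k$ for which $N$ such visits occur, the empirical law of their first $N$ outcome cells is within $1/k$ of the average of the conditional laws. By Borel–Cantelli, this holds for all large $k$.

Now take $t$ large, put $k=K_t$, and let $n_0<\infty$ be the number of irregular periods. Let $\hat p_w$ be the empirical law of the outcome cells over *all* visits to $w$ before $t$. Lemma 4 and $M_k\ge k$ give

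$$\|\hat p_w-\bar p_w\|_1\le4L^4\bar\Delta_k(x)+(1+2n_0)/k.\tag{5}$$

Within level $k$, the posterior probability of a row $p$ at $w$ is proportional to $\exp\{-N_t(w)\,\mathrm{KL}(\hat p_w\|p)\}$. The positive integers $\lfloor k|\mathcal C_k|\hat p_w(c)\rfloor+1$ sum to at most $J_k$. Hence some row satisfies $p\ge\frac k{k+1}\hat p_w$, and its divergence is at most $1/k$.

By (2), with conditional posterior probability at least $1-2^{-k}$, every sampled row has divergence at most $2/k$. Pinsker's inequality then gives $\|p_w-\hat p_w\|_1\le2k^{-1/2}$ for all $w$. The hole changes a density by $2z_k$ in $L^1(m)$. Together with (5), this yields, for all $x$,

$$\Delta_\gamma(x)\le2z_k+2k^{-1/2}+(1+2n_0)/k+4L^4\bar\Delta_k(x)+\Delta_k(x).$$

For large $k$, the right side is at most $\psi_k(x)$. By the last claim of Lemma 3, $\pi_t(\Gamma_k)\ge1-2^{1-k}$. ∎

We can now state the first main result.

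**Theorem 1 (A universal prior).** Let TS use the prior of Section 4.1. For every model satisfying Assumption 2, every $\beta\in[0,1)$ and every initial state:

(a) learning is complete, that is, $\sum_\gamma\pi_t(\gamma)\,d(\gamma,\theta)\to0$ a.s.;

(b) $\mathcal R(n)\to0$;

(c) $n^{-1}\sum_{t<n}\mathsf R(t)\to0$ a.s.

*Proof of Theorem 1.* On $\Gamma_k$ we have $d(\gamma,\theta)\le\varepsilon_k$, so (a) follows from Lemmas 2, 5 and 6.

Let $\gamma\in\Gamma_k$, and put $e=\sup_{x,u}\int|\nu^\gamma-\nu^\theta|\,dQ^\theta(\cdot\mid x,u)$. The integrals in (1) for $\gamma$ and for $\theta$ differ at $(x,u)$ by at most $\Lambda\psi_k(x)+\beta e$. The same bound holds for $|\nu^\gamma(x)-\nu^\theta(x)|$. Since $Q^\theta\le L\eta$, we obtain $e\le\Lambda L\varepsilon_k+\beta e$, and so $e\le\Lambda^2L\varepsilon_k$.

The control $U_t$ is optimal for $\Theta_t$. Therefore

$$g_t\le\Lambda\mathbf 1\{\Theta_t\notin\Gamma_{K_t}\}+2\Lambda\psi_{K_t}(X_t)+2\Lambda^2L\varepsilon_{K_t}.\tag{6}$$

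Each term is uniformly bounded. The conditional mean of the first given $H_t$ vanishes a.s., by Lemma 6. For $t\geq1$, the conditional mean of the second given $\mathcal F_t$ is at most $2\Lambda L^2\varepsilon_{K_t}$, which vanishes a.s., as does the third term.

Dominated convergence gives $\mathbb Eg_t\to0$. The strong law for bounded martingale differences, applied to each of the first two terms, gives $n^{-1}\sum_{t<n}g_t\to0$ a.s. Lemma 1 now yields (b) and (c). ∎

**Remark.** No policy can dispense with the averaging in (c). Take i.i.d. uniform states in $[0,1]$, and two controls with reward densities $1\pm(r-\tfrac12)$. On each interval $(2^{-j-1},2^{-j}]$, assign the better control by an independent fair coin. At the first visit to an interval, its coin is independent of the history, so $\mathsf R(n)\ge1/12$ with conditional probability at least $1/2$. Thus, for almost every assignment, $\mathsf R(n)\ge1/12$ infinitely often a.s.

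## 6 Vanishing Residual Regret under General Chain Structure

We now drop Assumption 2 and the reference structure of Section 4. Some condition must remain: if $X_t=t$, the optimal control in each new state can be arbitrary. Ours is a per-period form of Condition 1 of Hanneke (2021).

**Definition.** A state process is *setwise tight* if $\sup_t\mathbb P(X_t\in B_k)\to0$ for every sequence of Borel sets $B_k\downarrow\emptyset$.

Appendix A gives classes of models in which this holds under every policy.

### 6.1 The Policy

Fix a countable algebra $\mathcal A$ that generates the Borel sets of $\mathcal X$. Enumerate as $f_1,f_2,\dots$ the maps $\mathcal X\to\mathcal U_0$ with finite range and level sets in $\mathcal A$. Let $\ell_i(x)\in[0,\Lambda]$ be $\nu^\theta(x)$ minus the value of the stationary rule $f_i$ started at $x$.

**Algorithm 1 (Policy $\mu^*$).**

1. Proceed in stages $k=1,2,\dots$. Stage $k$ lasts $k^4$ periods, and begins with scores $s_1=\dots=s_k=0$.
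2. Divide the stage into blocks, cutting the last one at the end of the stage.
3. At the start of a block, sample $I\in\{1,\dots,k\}$ with probabilities $p(i)\propto\exp\{-s_i/(\Lambda k^2)\}$. Follow $f_I$ during the block, and then add $Y/p(I)$ to $s_I$.
4. Independently, at the start of each period $t\ge0$, restart from stage 1 with probability $1/(t+1)$.

Step 3 is the Exp3 rule of Auer et al. (2002). Step 4 uses the probabilities of reservoir sampling (Vitter 1985), and will turn convergence of averages into convergence period by period.

We need the standard exponential-weights inequality. Let $\Pi$ be a probability measure, let $y_b\ge0$ be loss functions, and put $\Pi_b\propto\Pi\exp(-\alpha\sum_{b'<b}y_{b'})$. If $\sum_by_b$ equals $y^*$ on a set $F$, then

$$\sum_b\int y_b\,d\Pi_b\le y^*+\frac1\alpha\log\frac1{\Pi(F)}+\frac\alpha2\sum_b\int y_b^2\,d\Pi_b.\tag{7}$$

It follows by applying $e^{-s}\le1-s+s^2/2$ to the ratios of successive normalizing constants.

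### 6.2 Regret Analysis

**Lemma 7.** For every probability measure $\lambda$ on $\mathcal X$, we have $\inf_i\int\ell_i\,d\lambda=0$.

*Proof of Lemma 7.* Given $\delta>0$, let $f(x)$ be the first control in $\mathcal U_0$ whose gap at $x$ is at most $\delta$. The rule $f$ is Borel and loses at most $\Lambda\delta$.

Let $\bar\lambda$ be its normalized discounted occupation measure, started from $\lambda$. Since $\mathcal A$ generates the Borel sets, some $f_i$ satisfies $\bar\lambda(f_i\ne f)\le\delta$. The trajectories of the two rules can be coupled until they first reach $\{f_i\neq f\}$. Hence their $\lambda$-averaged values differ by at most $\Lambda^2\delta$. ∎

**Lemma 8.** Under $\mu^*$, in every model and for every $i$,

$$\limsup_{n}\frac1n\sum_{t<n}\big(\mathsf R(t)-\ell_i(X_t)\big)\le0\quad\text{a.s.}$$

*Proof of Lemma 8.* Condition on the restart times, so that the stages are deterministic intervals. Consider a stage of index $k\ge i$ that is not interrupted. Let $\mathbb E'$ denote expectation given the past at its start. For the analysis, extend its last block to its natural end; this changes no decision within the stage.

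Let block $b$ start in state $x_b$, and put $y_b(j)=Y_b\mathbf 1\{I_b=j\}/p_b(j)$. Given the past before $I_b$ is drawn, $y_b(j)$ has mean $\Lambda-\nu^\theta(x_b)+\ell_j(x_b)$. Also, $\sum_jp_b(j)y_b(j)^2$ has mean at most $2k\Lambda^2$. There are at most $k^4$ blocks. By (7) and Lemma 1(c),

$$\mathbb E'\sum_{t\in\text{stage}}g_t\le\mathbb E'\sum_b\ell_i(x_b)+\Lambda k^2\log k+\Lambda k^3.$$

Each period after the first starts a block with probability $1/\Lambda$, independently of its state. Therefore

$$D=\sum_{t\in\text{stage}}\big(g_t-\ell_i(X_t)/\Lambda\big)\qquad\text{satisfies}\qquad\mathbb E'D\le3\Lambda k^3,\quad|D|\le\Lambda k^4.$$

A stage completed after $e$ periods in total has length at most $(5e)^{4/5}$. Hence $\sum(\text{length}/e)^2<\infty$ over completed stages. By the martingale strong law, the sum of $D-\mathbb E'D$ over stages completed by time $n$ is $o(n)$ a.s.

The restarts divide the first $n$ periods into $r_n$ runs. A run of length $l$ contains at most $1+(5l)^{1/5}$ stages. Its terms $\mathbb E'D$, its unfinished stage, and its stages of index below $i$ together contribute at most $C l^{4/5}$, where $C$ depends only on $i$ and $\Lambda$. By concavity, the total over runs is at most $Cr_n^{1/5}n^{4/5}$.

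Finally, $\sum_t\mathbf 1\{\text{restart at }t\}/(t+1)$ has finite mean, so Kronecker's lemma gives $r_n=o(n)$ a.s. The claim follows from Lemma 1(b). ∎

**Theorem 2 (A universal policy).** Under $\mu^*$, for every model and initial state:

(a) there are Borel sets $B_k\downarrow\emptyset$ such that, a.s.,

$$\limsup_n\frac1n\sum_{t<n}\mathsf R(t)\le\Lambda\lim_k\limsup_n\frac1n\sum_{t<n}\mathbf 1\{X_t\in B_k\};$$

(b) if the state process is setwise tight, then $\mathcal R(n)\to0$.

*Proof of Theorem 2.* Let $\lambda_t$ be the law of $X_t$, and put $\lambda=\sum_t2^{-t-1}\lambda_t$. By Lemma 7, choose $i_j$ with $\int\ell_{i_j}\,d\lambda\le2^{-j}$.

The sets $\{x:\ell_{i_j}(x)>1/j\text{ for some }j\ge k\}$ decrease to a $\lambda$-null set, which is a.s. never visited. Remove that set from them to obtain $B_k\downarrow\emptyset$. Then $\ell_{i_k}(X_t)\le1/k+\Lambda\mathbf 1\{X_t\in B_k\}$ a.s., and Lemma 8 gives (a).

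For (b), write $\bar g_n=\mathbb Eg_n$. Lemma 8 and Fatou's lemma show that

$$\limsup_n\frac1n\sum_{t<n}\mathcal R(t)\le\frac1k+\Lambda\sup_t\lambda_t(B_k).$$

By tightness, the averages of $\bar g_n$ vanish. We must remove the averaging.

Let $b(x,a)$ be the expected gap in period $a$ of Algorithm 1 when it is started at $x$ and never restarted. The last restart up to time $n$ is uniform on $\{0,\dots,n\}$. The event that it occurs at $t$ is independent of $X_t$. Hence

$$\bar g_n=\frac1{n+1}\sum_{t=0}^n\int b(x,n-t)\,\lambda_t(dx).\tag{8}$$

Let $h_t=d\lambda_t/d\lambda$, and fix $\varepsilon>0$. We claim that there is $K$ with $\lambda_t(h_t>K)\le\varepsilon$ for all $t$. Otherwise, there are sets $A_j$ with $\lambda(A_j)\le2^{-j}$ and $\sup_t\lambda_t(A_j)>\varepsilon$. Their tail unions, with the null intersection removed, contradict tightness.

Put $\bar h=(n+1)^{-1}\sum_{t\le n}h_t$. The average over $t\le n$ of $\lambda_t(\bar h<\varepsilon)$ is at most $\varepsilon$. On $\{h_t\le K,\ \bar h\ge\varepsilon\}$ we have $h_t\le(K/\varepsilon)\bar h$. Using (8) twice,

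$$\bar g_n\le2\Lambda\varepsilon+\frac{K}{\varepsilon(n+1)^2}\sum_{t,a\le n}\int b(x,a)\,\lambda_t(dx)\le2\Lambda\varepsilon+\frac{K}{\varepsilon(n+1)^2}\sum_{s\le2n}(s+1)\bar g_s.$$

The last term tends to zero because the averages of $\bar g_s$ do. Since $\varepsilon$ is arbitrary, $\bar g_n\to0$, and Lemma 1(a) applies. ∎

**Remark.** The same policy covers weakly continuous models on compact metric spaces, including deterministic ones, in the time-average sense. Take $\mathcal U_0$ dense and let $\mathcal A$ contain a base of the topology. The gap is then continuous, so compactness gives $\inf_i\sup_x\ell_i(x)=0$. By Lemma 8, the average residual regret vanishes a.s.

## 7 The Limits of Universal Learning

The following condition is weaker than tightness.

**Definition.** A state process has *sublinear range* if, for every countable Borel partition of $\mathcal X$, the expected number of cells visited in the first $n$ periods is $o(n)$.

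To see that tightness implies it, let $B_k$ be the union of all cells after the $k$th. In its almost sure form, the condition is necessary and sufficient for learning all measurable rewards in contextual bandits with finitely many arms, and one rule succeeds under every such process (Blanchard et al. 2023a).

### 7.1 Approximate Learning

Let $D_n(B)$ be the number of distinct points of $B$ among $X_0,\dots,X_{n-1}$. The next lemma is a version in expectation of an observation of Blanchard et al. (2023a).

**Lemma 9.** If the state process has sublinear range and $B_k\downarrow\emptyset$, then $\lim_k\limsup_n\mathbb ED_n(B_k)/n=0$.

*Proof of Lemma 9.* Suppose that the limit exceeds $c>0$. Given $k_j$, choose $n_j\ge j$ with $\mathbb ED_{n_j}(B_{k_j})>cn_j$. By monotone convergence, the same inequality holds for the layer $B_{k_j}\setminus B_{k_{j+1}}$ when $k_{j+1}$ is large.

The algebra $\mathcal A$ separates points. By monotone convergence again, the layer has a finite partition of which more than $cn_j$ cells are visited by time $n_j$, in expectation. Combining these partitions with $\mathcal X\setminus B_{k_1}$ contradicts sublinear range. ∎

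**Theorem 3.** Let $\mathcal U$ be finite and $\varepsilon>0$. There is a policy such that $\limsup_nn^{-1}\sum_{t<n}\mathcal R(t)\le\varepsilon$ in every model in which its state process has sublinear range.

*Proof of Theorem 3.* Choose an integer $h\ge1$ with $\Lambda^2\beta^h\le\varepsilon/2$, and choose $\alpha>0$ with $\Lambda\alpha h^2|\mathcal U|^h\le\varepsilon$.

Define a law $\Pi$ on maps $f:\mathcal X\to\mathcal U$ as follows. Draw $i,j\ge1$ with probability $2^{-i-j}$. Then, independently for each $x$, replace $f_i(x)$ by a uniform control with probability $2^{-j}$. The policy will use only finitely many values of $f$ at a time, and draws them as needed.

Divide time into blocks. In block $b$, follow a fresh draw from the law $\Pi_b$ in (7), with the following losses. Record the first $h$ periods of the block, or the whole block if it is shorter. Let $Y_b'$ be their loss, and let $F_b$ be the set of maps consistent with their state-control pairs. Put

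$$y_b(f)=Y_b'\,\mathbf 1\{f\in F_b\}/\Pi_b(F_b).$$

This importance weighting of trajectories is in the spirit of Kearns et al. (1999).

Condition on the past and on the length of the block. On each control sequence, the law of the record is the open-loop law multiplied by $\Pi_b(F_b)$. Let $f^*$ be a Borel optimal rule. Every finite pattern has positive probability under $\Pi_b$, so the mean of $y_b(f^*)$ is the expected recorded loss of $f^*$. Summing over at most $|\mathcal U|^h$ control sequences also shows that $\int y_b^2\,d\Pi_b=Y_b'^2/\Pi_b(F_b)$ has mean at most $h^2|\mathcal U|^h$.

Averaged over the block length, the recorded loss of $f^*$ from the starting state $x_b$ is at most $\Lambda-\nu^\theta(x_b)$. The policy's expected unrecorded loss is at most $\Lambda\beta^h$. Apply (7) to the blocks that start before $n$, with $F$ the set of maps agreeing with $f^*$ at their recorded states. Lemma 1(c) gives

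$$\mathbb E\sum_{t<n}g_t\le\frac{n\varepsilon}\Lambda+\frac1\alpha\,\mathbb E\log\frac1{\Pi(F)}.$$

For all $i$ and $j$,

$$\log\frac1{\Pi(F)}\le(i+j)\log2+2^{1-j}(n+h)+D_{n+h}(\{f_i\ne f^*\})\log(2^j|\mathcal U|).$$

Define $\lambda$ from the state laws as in Theorem 2, and choose $i_k$ with $\lambda(f_{i_k}\ne f^*)\le2^{-k}$. Up to a set that is a.s. never visited, these disagreement sets lie in sets $B_k\downarrow\emptyset$. Take expectations and divide by $n$. Let $n\to\infty$, then $k\to\infty$ using Lemma 9, and then $j\to\infty$. This shows that $\mathbb E\log(1/\Pi(F))=o(n)$. Lemma 1(b) completes the proof. ∎

### 7.2 Impossibility of Exact Learning

We now show that $\varepsilon$ cannot be zero. The obstruction is a control that can be tried only once in each state. Blanchard et al. (2023b) use repeated contexts for a related impossibility result with adversarial rewards. Here the model is time-homogeneous.

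**Theorem 4.** Let $\mathcal X$ be uncountable and $\mathcal U=\{0,1\}$. Suppose that, under a policy $\mu$, the average expected residual regret vanishes in every model that is setwise tight under all policies. Then there are a transition kernel $Q$ and an initial state with the following properties, where rewards are conditionally independent of transitions.

(a) Under every policy, the state process has sublinear range.

(b) Some policy has vanishing average expected residual regret for every choice of reward distributions.

(c) For some choice of reward distributions, $\mu$ has $\limsup_nn^{-1}\sum_{t<n}\mathcal R(t)\ge1/10$.

*Proof of Theorem 4.* By the Borel isomorphism theorem, we may take $\mathcal X=\{1,2,\dots\}\times([0,1]\cup\{*\})$ and $x_0=(1,*)$. We call $(k,v)$, for $v\in[0,1]$, an *offer* in phase $k$. A model is specified by numbers $q_k$ and functions $y_k:[0,1]\to[0,1]$.

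- In phase $k$, a *renewal* occurs with probability $1/k$ in each period, whatever the control. The next state is then an offer with uniform $v$. It lies in phase $k+1$ with probability $q_k$, and in phase $k$ otherwise.
- Without a renewal, an offer stays in place under control 0 and moves to $(k,*)$ under control 1. The state $(k,*)$ stays in place.
- Control 1 at $(k,v)$ earns a Bernoulli reward with mean $y_k(v)$. Every other reward is $3/4$.

Put $A=\nu^\theta(k,v)-\nu^\theta(k,*)$. Equation (1) gives

$$A=\max\{\beta(1-1/k)A,\ y_k(v)-3/4\}.$$

Thus control 1 has gap $1/4$ when $y_k(v)=1/2$. Control 0 has gap at least $(1-\beta)/4$ when $y_k(v)=1$.

Suppose that $q_j>0$ and $y_j$ have been chosen for $j<k$. Let $\theta_k$ be the model completed by $q_j=0$ and $y_j\equiv1/2$ for $j\ge k$. Under every policy, its state laws are dominated by the sum of $k$ point masses and $k$ uniform laws. It is therefore setwise tight.

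By hypothesis, the average probability that $\mu$ uses control 1 at a phase-$k$ offer vanishes in $\theta_k$. So does the average probability of $(k,*)$, because each stay there has mean length $k$. Since phase $k$ is reached a.s., there is $n_k\ge k$ such that, in $\theta_k$,

$$\frac1{n_k}\sum_{t<n_k}\mathbb P(X_t\text{ is a phase-}k\text{ offer},\ U_t=0)\ge0.9.$$

We can realize $\theta_k$ by attaching a fresh fair bit to each new phase-$k$ offer. The bit is paid out if control 1 is used. While the offer is still held, its bit is independent of the history.

Now set $q_k=1/(100n_k)$. Let $y_k$ take independent fair values in $\{0,1\}$ on $100n_k^2$ equal intervals. This randomly chosen model can be coupled with $\theta_k$, bits included, during the first $n_k$ periods. The coupling fails only if phase $k$ is left, or if two phase-$k$ offers fall in the same interval. These events have total probability at most $0.02$. Hence some realization of $y_k$ satisfies

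$$\frac1{n_k}\sum_{t<n_k}\mathbb P\big(X_t=(k,v)\text{ for some }v\text{ with }y_k(v)=1,\ U_t=0\big)\ge0.45-0.02>0.4.\tag{9}$$

Fix that realization. Later choices do not affect (9), because phases are never re-entered.

In the model obtained by carrying out this construction for all $k$, the average expected gap up to $n_k$ is at least $(1-\beta)/10$. Lemma 1(b) gives (c).

Since every $q_k$ is positive, the phase tends to infinity. The number $r_n$ of renewals by time $n$ therefore satisfies $\mathbb Er_n=o(n)$. At most $2(r_n+1)$ distinct states are visited by then, which gives (a).

For (b), use control 1 at every offer. At $(k,*)$ both controls have the same transitions, so the gap is the regret of a two-armed bandit. There, use a bandit rule with expected regret $O(\sqrt N)$ after any number $N$ of plays (Auer et al. 2002), restarted at each renewal. Renewals are independent of the controls. The expected sum of the gaps is thus $O\big(\Lambda\,\mathbb E(r_n+1)+\sqrt{n\,\mathbb E(r_n+1)}\big)=o(n)$. ∎

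## 8 Concluding Remarks and Discussion

Vanishing residual regret in a Borel MDP does not require a parametric model, identifiability, or continuity in the state. With bounded log-densities that are continuous in the control, exact TS attains it under a single prior and learns the entire model (Theorem 1). Under setwise tightness, a policy that samples decision rules attains it (Theorem 2). Under sublinear range, a single policy can come arbitrarily close on average, but none can reach zero in all models (Theorems 3 and 4).

These results are asymptotic. The constants in Section 4.1 grow very quickly, so the prior establishes what TS can do in principle and is not intended for computation. Theorem 1 also uses the lower bound on the density, both to reach every cell and to keep the data within a cell representative. We do not know whether some prior makes TS universal over all models with bounded densities, including those with absorbing regions. Theorem 2 shows that this class does admit a universal policy.

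## Appendix A: Analysis of Setwise Tightness

In each case below, the state process is setwise tight under every policy and from every initial state. Hence $\mu^*$ is ADO. Let $B_k\downarrow\emptyset$.

**Dominated kernels.** Suppose that $Q^\theta(\cdot\mid x,u)\le\zeta$ for a finite measure $\zeta$, which may be unknown. Then $\mathbb P(X_t\in B_k)\le\zeta(B_k)\to0$ for $t\ge1$. This includes all finite MDPs, and all bounded densities with respect to a finite measure, whatever their chain structure.

**Minorized kernels.** Suppose that $\mathcal U$ is finite and $Q^\theta(\cdot\mid x,u)\ge\delta\zeta$ for a probability measure $\zeta$ and some $\delta>0$. The rest of the kernel may be singular. The positivity condition of Adelman et al. (2024) implies such a minorization.

Put $(Q_*v)(x)=\max_u\int v\,dQ^\theta(\cdot\mid x,u)$. For each $j$, $Q_*^j\mathbf 1_{B_k}\downarrow0$ pointwise. Each transition can be realized as a fresh draw from $\zeta$ with probability $\delta$. Considering the last $s$ transitions, and treating $t<s$ directly, gives

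$$\sup_t\mathbb P(X_t\in B_k)\le(1-\delta)^s+\sum_{j\le s}\Big(\int Q_*^j\mathbf 1_{B_k}\,d\zeta+Q_*^j\mathbf 1_{B_k}(x_0)\Big).$$

Let $k\to\infty$ and then $s\to\infty$.

**Stable systems with additive noise.** Let $X_{t+1}=F(X_t,U_t)+\epsilon_t$ in $\mathbb R^d$. Suppose that $F$ is Borel and $|F(x,u)|\le a|x|+b$ with $a<1$. Suppose also that the noise is i.i.d., with a finite mean and a density $\varphi$. Then $C=\sup_t\mathbb E|X_t|$ is finite. For every $r>0$,

$$\mathbb P(X_{t+1}\in B_k)\le\frac Cr+\sup_z\int_{B_k\cap\{|y|\le r\}}\varphi(y-z)\,dy.$$

The last term vanishes as $k\to\infty$, because the Lebesgue measure of the domain does. Then let $r\to\infty$.

## References

Adelman D, Keceli C, Olivares-Nadal AV (2024) Thompson sampling for infinite-horizon discounted decision processes. arXiv:2405.08253.

Auer P, Cesa-Bianchi N, Freund Y, Schapire RE (2002) The nonstochastic multiarmed bandit problem. *SIAM J. Comput.* 32(1).

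Banjević D, Kim MJ (2019) Thompson sampling for stochastic control: The continuous parameter case. *IEEE Trans. Automat. Control* 64(10).

Blanchard M, Hanneke S, Jaillet P (2023a) Contextual bandits and optimistically universal learning. arXiv:2301.00241.

Blanchard M, Hanneke S, Jaillet P (2023b) Adversarial rewards in universal learning for contextual bandits. arXiv:2302.07186.

Cohen MK, Catt E, Hutter M (2019) A strongly asymptotically optimal agent in general environments. arXiv:1903.01021.

Diaconis P, Freedman DA (1993) Nonparametric binary regression: A Bayesian approach. *Ann. Statist.* 21(4).

Flynn H, Watson J, Posner I, Peters J (2026) Posterior sampling reinforcement learning with Gaussian processes for continuous control: Sublinear regret bounds for unbounded state spaces. arXiv:2603.08287.

Freedman DA (1965) On the asymptotic behavior of Bayes estimates in the discrete case II. *Ann. Math. Statist.* 36(2).

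Gimelfarb M, Kim MJ (2023) Thompson sampling for parameterized Markov decision processes with uninformative actions. arXiv:2305.07844.

Goo T, Hong K (2026) Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.

Gordienko EI, Minjárez-Sosa JA (1998) Adaptive control for discrete-time Markov processes with unbounded costs: Discounted criterion. *Kybernetika* 34(2).

Hanneke S (2021) Learning whenever learning is possible: Universal learning under general stochastic processes. *J. Mach. Learn. Res.* 22.

He J, Zhou D, Gu Q (2021) Nearly minimax optimal reinforcement learning for discounted MDPs. arXiv:2010.00587.

Hernández-Lerma O (1989) *Adaptive Markov Control Processes*. Springer.

Kara AD, Saldi N, Yüksel S (2023) Q-learning for MDPs with general spaces: Convergence and near optimality via quantization under weak continuity. *J. Mach. Learn. Res.* 24.

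Kearns M, Mansour Y, Ng AY (1999) Approximate planning in large POMDPs via reusable trajectories. *Adv. Neural Inform. Processing Systems* 12.

Kim MJ (2017) Thompson sampling for stochastic control: The finite parameter case. *IEEE Trans. Automat. Control* 62(12).

Leike J, Lattimore T, Orseau L, Hutter M (2016) Thompson sampling is asymptotically optimal in general environments. arXiv:1602.07905.

Schäl M (1987) Estimation and control in discounted stochastic dynamic programming. *Stochastics* 20.

Schwartz L (1965) On Bayes procedures. *Z. Wahrsch. Verw. Gebiete* 4.

Stone CJ (1977) Consistent nonparametric regression. *Ann. Statist.* 5(4).

Sunehag P, Hutter M (2012) Optimistic agents are asymptotically optimal. arXiv:1210.0077.

Vitter JS (1985) Random sampling with a reservoir. *ACM Trans. Math. Software* 11(1).

Wang S (2026) Q-measure-learning for continuous state RL: Efficient implementation and convergence. arXiv:2603.03523.

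Xu W, Dong S, Van Roy B (2022) Posterior sampling for continuing environments. arXiv:2211.15931.
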